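\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\mI}{\mathbb I}
\newcommand{\mE}{\mathbb E}
\newcommand{\infoOSP}{\texttt{OGInfoSP}}
\newcommand{\infoOSPCal}{\texttt{OGInfoSP-Cal}}
\newcommand{\hFCP}{\widehat{FCP}}
\newcommand{\thcal}{\mu_\alpha^{cal}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title{Proving FCR Control for Informative Conformal Prediction Sets with a Direct Counting Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When conformal prediction sets are reported only if they are informative, the relevant error measure is the false coverage rate (FCR) of the reported sets. \citet{SRRH2026} proposed the procedure \infoOSP\ for this task, and proved its finite-sample FCR control by optional stopping of a continuous-time supermartingale. We prove their theorem by counting. Exchange one test example with each calibration example in turn, and rerun the procedure. All runs in which the example in that test position receives a non-covering set stop at the same threshold, and the numerator of the estimated false coverage proportion at that threshold bounds their number. Averaging over the runs gives the theorem. The proof uses no martingale, $p$-value, e-value or auxiliary stopping rule, and it needs only exchangeability in place of independence.
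\end{abstract}

\section{Introduction}

A conformal prediction set covers the outcome with a prescribed probability, but this guarantee may be lost once the analyst chooses which sets to report. For example, a set that contains every class always covers and is of no use, so discarding such sets raises the share of errors among those that remain. One therefore asks for control of the false coverage rate (FCR; \citealp{BY2005}), the expected proportion of reported sets that miss their outcome.

We work in the split conformal setting. The examples $Z_i=(X_i,Y_i)\in\mathcal X\times\mathcal Y$, $i\in[n+m]$, are exchangeable, which includes the iid case. The first $n$ form the calibration sample. The last $m$ form the test sample, whose outcomes are hidden. A set may be reported only if it belongs to a given finite family $\mathcal I$ of informative subsets of $\mathcal Y$.

FCR control for informative sets was studied by \citet{GHMR2025}. \citet{SRRH2026} then derived the optimal oracle policy and calibrated it to obtain \infoOSP. Their main result, Theorem~4.1, states that this procedure controls the FCR for iid data when its prediction sets are nested. The proof shows that a ratio of test errors to calibration errors is a supermartingale. This requires a filtration, the conditional independence and conditional binomial laws of the two error counts, a bound on an inverse binomial moment, and the optional stopping theorem in continuous time.

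Two other techniques are used for neighboring procedures. The first writes the procedure as the rule of \citet{BH1995} applied to conformal $p$-values, and establishes their validity and positive dependence \citep{Bates2023,JinCandes2023,Li2026}. The second builds e-values, validates them through an oracle threshold that is symmetric in the calibration sample and one test example, and applies the e-BH theorem of \citet{WangRamdas2022}; see \citet{LeeRen2025} and \citet{BaiJin2026}. The oracle-threshold step is the shortest earlier route we know of, and we compare it with ours in \S~\ref{sec-discussion}.

Our proof works only with the procedure itself, and compares its runs at a single value of the threshold. Its ingredients have precedents. Bounding the total error over all choices of the held-out example is standard in conformal inference; see \citet{Jackknife2021} and \citet[Lemma~3.1]{BaiRamdas2026}. \citet{BCS2020} showed, for the knockoff filter, that two leave-one-out thresholds coincide when both held-out statistics count as errors at the smaller one. Selecting the erroneous run that stops first is the device used by \citet[Proposition~4.4]{SRRH2026} to bound the error probability for a single future example. What we add is that this same choice also determines the random denominator of the FCR, so that it proves the batch theorem outright.

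The paper is organized as follows.
\begin{itemize}
\item In \S~\ref{sec-proc} we define \infoOSP\ and state the nestedness assumption.
\item In \S~\ref{sec-theory} we prove a deterministic inequality (Lemma~\ref{lem-count}) and average it to obtain FCR control (Theorem~\ref{thm-main}). The same count sharpens the per-example guarantee for the online variant \infoOSPCal.
\item In \S~\ref{sec-discussion} we compare the proof with the earlier arguments.
\end{itemize}
None of the proofs relies on a result from the literature.

\section{The procedure}\label{sec-proc}

Fix $\alpha\in(0,1)$ and positive weights $w(C)$, $C\in\mathcal I$. Let $p_C(x)\in[0,1]$ be a measurable estimate of the probability that $Y\in C$ given $X=x$. It is fitted on independent training data, on which we condition throughout. For $\mu\geq0$, set
\[
\hat\ell_{x,C}(\mu)=(w(C)+\mu)\,p_C(x)-\mu(1-\alpha).
\]
The candidate set $\hat C^\mu(x)$ maximizes $\hat\ell_{x,C}(\mu)$ over $C\in\mathcal I$. Ties are resolved by the smaller weight, and then by a fixed ordering of $\mathcal I$. The decision to report is
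\begin{equation}\label{eq-D}
\hat D^\mu(x)=\mI\Big\{\max_{C\in\mathcal I}\hat\ell_{x,C}(\mu)>0\Big\}
=\mI\Big\{p_C(x)>\frac{(1-\alpha)\mu}{w(C)+\mu}\ \text{ for some }C\in\mathcal I\Big\}.
\end{equation}
The fraction in \eqref{eq-D} increases with $\mu$, so $\hat D^\mu(x)$ is non-increasing in $\mu$.

For $z=(x,y)$, denote the indicators of an error and of a selection by
\[
f_\mu(z)=\mI\{y\notin\hat C^\mu(x)\}\,\hat D^\mu(x),\qquad g_\mu(z)=\hat D^\mu(x),
\]
and put $f_\infty=g_\infty=0$. The procedure \infoOSP\ estimates the false coverage proportion and chooses its threshold by
\begin{equation}\label{eq-threshold}
\hFCP^{\mu}=\frac{m}{n+1}\cdot\frac{1+\sum_{i=1}^nf_\mu(Z_i)}{1\vee\sum_{j=1}^mg_\mu(Z_{n+j})},
\qquad
\mu_\alpha=\min\{\mu\geq0:\hFCP^{\mu}\leq\alpha\},
\end{equation}
with $\min\emptyset=\infty$. It reports $\hat C^{\mu_\alpha}(X_{n+j})$ for each $j\in[m]$ with $g_{\mu_\alpha}(Z_{n+j})=1$. The tie-breaking rule ensures that the minimum in \eqref{eq-threshold} is attained when the set is non-empty; this routine point is checked in \S~\ref{app-welldefined}.

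The only structural condition is Assumption~3.1 of \citet{SRRH2026}.

\begin{ass}\label{ass-nested}
The candidate sets are nested: $\hat C^{\mu}(x)\subseteq\hat C^{\mu'}(x)$ for all $x\in\mathcal X$ and $0\leq\mu<\mu'$.
\end{ass}

\section{Finite-sample theoretical guarantees}\label{sec-theory}

The theorem rests on a lemma that involves no probability. Fix the values of $Z_1,\ldots,Z_{n+m}$. For $k\in[n+1]$, \emph{run $k$} is the procedure applied after exchanging $Z_k$ and $Z_{n+1}$, so run $n+1$ is the original one. In run $k$, the denominator and the estimate in \eqref{eq-threshold} are
\[
R_k(\mu)=1\vee\Big(g_\mu(Z_k)+\sum_{j=2}^mg_\mu(Z_{n+j})\Big),
\qquad
\hFCP_k^{\mu}=\frac{m}{n+1}\cdot\frac{1+\sum_{i\in[n+1]\setminus\{k\}}f_\mu(Z_i)}{R_k(\mu)}.
\]
The run stops at $\tau_k=\min\{\mu\geq0:\hFCP_k^\mu\leq\alpha\}$, and the contribution of $Z_k$ to its false coverage proportion is
\[
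L_k=\frac{f_{\tau_k}(Z_k)}{R_k(\tau_k)}.
\]

\begin{lem}\label{lem-count}
If $f_\mu$ is non-increasing in $\mu$ and $f_\mu\leq g_\mu$, then
\[
\sum_{k=1}^{n+1}L_k\leq\frac{\alpha(n+1)}{m}.
\]
\end{lem}

\begin{proof}
Let $B=\{k\in[n+1]:f_{\tau_k}(Z_k)=1\}$, which we may assume non-empty, and let $t=\min_{k\in B}\tau_k<\infty$. By monotonicity, every $k\in B$ has $f_t(Z_k)=1$, and hence $g_t(Z_k)=1$. So for every $k\in B$,
\[
1+\sum_{i\in[n+1]\setminus\{k\}}f_t(Z_i)=\sum_{i=1}^{n+1}f_t(Z_i)=:N\geq|B|,
\qquad
R_k(t)=1+\sum_{j=2}^mg_t(Z_{n+j})=:R.
\]
Thus the runs in $B$ all have the same estimate at $t$. One of them stops at $t$ and none stops earlier, so they all stop at $t$. Therefore
\[
\sum_{k=1}^{n+1}L_k=\frac{|B|}{R}\leq\frac NR\leq\frac{\alpha(n+1)}{m},
\]
where the last inequality is the stopping condition at $t$.
\end{proof}

We can now prove Theorem~4.1 of \citet{SRRH2026}, with exchangeable data in place of iid data.

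\begin{thm}\label{thm-main}
Let $Z_1,\ldots,Z_{n+m}$ be exchangeable. Under Assumption~\ref{ass-nested}, \infoOSP\ has
\[
FCR:=\mE\left[\frac{\sum_{j=1}^m\mI\{Y_{n+j}\notin\hat C^{\mu_\alpha}(X_{n+j})\}\,\hat D^{\mu_\alpha}(X_{n+j})}{1\vee\sum_{j=1}^m\hat D^{\mu_\alpha}(X_{n+j})}\right]\leq\alpha,
\]
where the ratio is zero if $\mu_\alpha=\infty$.
\end{thm}

\begin{proof}
By \eqref{eq-D} and Assumption~\ref{ass-nested}, both factors of $f_\mu$ are non-increasing in $\mu$. Also $f_\mu\leq g_\mu$, so Lemma~\ref{lem-count} applies to every realization. The procedure treats the test examples symmetrically, so each contributes $\mE[L_{n+1}]$ to the FCR. Exchanging $Z_k$ and $Z_{n+1}$ preserves the law of the data and turns $L_{n+1}$ into $L_k$. Hence
\[
FCR=m\,\mE[L_{n+1}]=\frac{m}{n+1}\,\mE\left[\sum_{k=1}^{n+1}L_k\right]\leq\alpha.\qedhere
\]
\end{proof}

\begin{remark}
The two proofs apply to any indicators $f_\mu\leq g_\mu$ with $f_\mu$ non-increasing and $f_\infty=0$, provided the minimum in \eqref{eq-threshold} is attained. They therefore also give the general Lemma~4.1 of \citet{SRRH2026} and its corollary, again for exchangeable data. Ties among the examples need no separate treatment.
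\end{remark}

The online variant \infoOSPCal\ of \citet{SRRH2026} takes its denominator from the calibration sample:
\begin{equation}\label{eq-cal}
\thcal=\min\left\{\mu\geq0:\frac{1+\sum_{i=1}^nf_\mu(Z_i)}{1+\sum_{i=1}^ng_\mu(Z_i)}\leq\alpha\right\}.
\end{equation}
The same count gives the following bound, proved in \S~\ref{app-cal}. It is not used for Theorem~\ref{thm-main}.

\begin{prop}\label{prop-cal}
Let $\hat s=\frac1{n+1}\big(1+\sum_{i=1}^ng_{\thcal}(Z_i)\big)$ be the estimated selection rate of \infoOSPCal. Under the hypotheses of Theorem~\ref{thm-main}, for every $j\in[m]$,
\[
\mE\big[f_{\thcal}(Z_{n+j})/\hat s\big]\leq\alpha.
\]
\end{prop}

Since $\hat s\leq1$, this implies the bound $\mE[f_{\thcal}(Z_{n+j})]\leq\alpha$ of \citet[Proposition~4.4]{SRRH2026}.

\section{Discussion}\label{sec-discussion}

The FCR guarantee of \infoOSP\ is the average of an inequality that holds for every data set. Lemma~\ref{lem-count} and one use of exchangeability replace the whole supermartingale argument. The monotonicity properties of the upper envelope that \citet{SRRH2026} invoke are replaced by the rewriting in \eqref{eq-D}.

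The closest earlier argument is the oracle-threshold step of \citet{LeeRen2025}. It can be carried over to this setting and freed of e-values, and it is then also short, so the gain over it is smaller than the gain over the martingale proof. That argument introduces a second stopping rule, in which the $1$ in the numerator of \eqref{eq-threshold} becomes the unobserved error indicator of a test example, and that example is always counted as selected. One then shows that the two rules stop together whenever the example is an error, by comparing their criteria along the whole path up to the stopping point. Finally one uses the symmetry of the second rule. In Lemma~\ref{lem-count} there is no second rule to construct or to relate to the first, and the only comparison is of two counts at the single value $t$.

Nestedness enters in one place: an example that is an error at the threshold of its own run must also be an error at the earlier value $t$. An extension to non-nested prediction sets, a question raised by \citet{SRRH2026}, would have to replace this step.

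\appendix

\section{Details for \S~\ref{sec-proc}}\label{app-welldefined}

We check that the thresholds are well defined. Fix $x$ and $\mu\geq0$. We claim that $\hat D^{\mu'}(x)$ and $\hat C^{\mu'}(x)$ are constant for $\mu'$ in some interval $[\mu,\mu+\varepsilon)$.

For the decision, the value $0$ persists by monotonicity, and the value $1$ persists because the inequality in \eqref{eq-D} is strict. For the set, let $C_0=\hat C^\mu(x)$. Any other maximizer $C$ at $\mu$ satisfies $w(C)\geq w(C_0)$ and $(w(C)+\mu)p_C(x)=(w(C_0)+\mu)p_{C_0}(x)$. Hence $p_C(x)\leq p_{C_0}(x)$, so the line of $C$ has no larger slope than that of $C_0$. The finitely many lines that are not maximal at $\mu$ stay strictly below the line of $C_0$ near $\mu$. Just to the right of $\mu$, then, $C_0$ is still a maximizer and there are no new ones, so $C_0$ is still chosen.

It follows that the ratios in \eqref{eq-threshold} and \eqref{eq-cal} are constant immediately to the right of every $\mu$, for any data. Each non-empty set in these definitions therefore contains its infimum. Measurability follows as well: $\{\mu_\alpha<s\}$ is the union of the events $\{\hFCP^q\leq\alpha\}$ over rational $q\in[0,s)$, and $f_{\mu_\alpha}$ and $g_{\mu_\alpha}$ are the limits of their values at $\lceil r\mu_\alpha\rceil/r$ as the integer $r$ tends to infinity. The same holds for $\thcal$.

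\section{Proofs of Section \ref{sec-theory}}\label{app-cal}

\subsection*{Proof of Proposition \ref{prop-cal}}

By exchangeability we may take $j=1$. Let $\tau_k$ now be the threshold \eqref{eq-cal} after exchanging $Z_k$ and $Z_{n+1}$. Put
\[
R_k(\mu)=1+\sum_{i\in[n+1]\setminus\{k\}}g_\mu(Z_i),\qquad L_k=\frac{f_{\tau_k}(Z_k)}{R_k(\tau_k)},
\]
and define $B$ and $t$ as in the proof of Lemma~\ref{lem-count}. If $B$ is non-empty, every $k\in B$ has $f_t(Z_k)=g_t(Z_k)=1$. At $t$, all runs in $B$ then have the same numerator $N=\sum_{i=1}^{n+1}f_t(Z_i)\geq|B|$ and the same denominator $R=\sum_{i=1}^{n+1}g_t(Z_i)$. So they all stop at $t$, and $\sum_kL_k=|B|/R\leq N/R\leq\alpha$. If $B$ is empty, the sum is zero. By exchangeability,
\[
\mE\big[f_{\thcal}(Z_{n+1})/\hat s\big]=(n+1)\,\mE[L_{n+1}]=\mE\left[\sum_{k=1}^{n+1}L_k\right]\leq\alpha.
\]
\hfill$\square$

\end{document}
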